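# Feedback Gain of the Compound Finite-State Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much noiseless feedback can increase the capacity of a compound finite-state channel, using fixed-length codes that must work for every channel and every initial state. Consider a family whose state evolves independently of the input, and fix the input alphabet $\mathcal X$. We show that if the capacity without feedback is at most $\delta\le 1$, then the feedback capacity is at most
$$(1+o(1))\,\frac{\log|\mathcal X|\,\log|\mathcal S|}{\log(|\mathcal S|/\delta)}$$
as the number of states $|\mathcal S|$ grows. When the output alphabet is allowed to grow, single ergodic Markovian channels attain this bound for all $\delta\ge\exp(-|\mathcal S|^{o(1)})$. For a fixed number of states, the capacity of such a family is at least a constant times a power of its feedback capacity, and the best exponent is of order $|\mathcal S|$. In particular, no constant can play the role of the Gaussian factor of two. The Gaussian half-bit bound does carry over to these families when the input and output are binary. Finally, for every compound finite-state channel, even one whose state depends on the input, the two capacities vanish together.

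## I. Introduction

A compound finite-state channel (FSC) is a family of channels with a hidden state. One member governs the whole transmission, and neither terminal knows which member it is or where its state starts. Lapidoth and Telatar [1] found the capacity $C$ of this model without feedback. Shrader and Permuter [2] found its feedback capacity $C_{FB}$. Both answers are limits of multi-letter optimizations, and neither shows how much the feedback link is worth.

For Gaussian channels with colored noise, that question has a classical answer. Pinsker [3] and Ebert [4] showed that $C_{FB}\le 2C$, and Cover and Pombra [5] showed that feedback adds at most half a bit.

For discrete channels with a hidden state, the general comparisons that we know of are qualitative. Feedback gives no gain when the noise is additive, whether the channel is known [6], a compound Gilbert–Elliott channel [2], or a general compound additive channel [7]. It can give a gain on Markov channels [8]. Shrader and Permuter proved that $C=0$ implies $C_{FB}=0$ for uniformly ergodic families of Markovian channels. They noted that their proof needs uniform ergodicity, and that in the Gaussian case the same implication follows from the factor of two. A multiple-access version of the implication appears in [9]. For memoryless families, a constant factor depending on the input alphabet follows from the work of Shulman and Feder [10] on the uniform input.

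These results leave open whether a quantitative law lies behind the zero-capacity theorem. In this paper we find that law for channels without intersymbol interference (ISI), meaning that the input does not influence the state. For every $\kappa\ge0$, over all finite output alphabets, the largest feedback capacity compatible with $C\le|\mathcal S|^{-\kappa}$ tends to
$$\frac{\log|\mathcal X|}{1+\kappa}$$
as $|\mathcal S|\to\infty$. Thus feedback can make an almost useless channel almost noiseless, and the number of states determines how far this can go. The converse, in Section III, assumes no ergodicity. The matching channels are constructed in Section IV.

Section V shows that feedback adds at most half a bit on any binary family without ISI, regardless of the number of states. A refinement for nearly symmetric Markovian channels is asymptotically tight and contains the Gilbert–Elliott result of [2]. Section VI extends the zero-capacity theorem to all compound FSCs, and shows that with ISI it has no quantitative form depending only on the alphabet sizes. Section VII treats a fixed number of states without ISI.

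Several of our tools have earlier sources. We bound information using a test distribution on the outputs, as in the duality bounds of [11]. The half-bit proof runs an independent input through the same noise, in the spirit of Zamir and Erez [12]. The constructions use secret sharing [13]. Lemma 9 is a code-tree version of a bound on matrix products conjectured by Epperlein and Wirth [14] and proved by Colbrook and Stepaniants [15]; we prove the version that we need.

Capital letters denote random variables, $x^n=(x_1,\dots,x_n)$, and $x_B$ is the restriction of a sequence to an interval $B$ of integers. Logarithms are natural, so one bit equals $\log 2$. The binary entropy function is $h$.

## II. Problem statement and main result

Let $\mathcal X,\mathcal Y,\mathcal S$ be finite, and write
$$a=|\mathcal X|\ge2,\qquad b=|\mathcal Y|,\qquad \sigma=|\mathcal S|.$$
A compound FSC is a nonempty family $\Theta$ of kernels $P(y_i,s_i|x_i,s_{i-1},\theta)$.

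A *code-tree* of depth $N$ is a sequence of maps $x_i=f_i(y^{i-1})$, $i\le N$. A feedback code assigns a code-tree to each value of a uniform message $W$. A code without feedback assigns a word. A rate is achievable if codes of that rate and of lengths $N\to\infty$ have average error probability tending to zero uniformly in $(s_0,\theta)$. This defines $C$ and $C_{FB}$. Our upper bounds also apply when only a function of the output is fed back, as in [2].

We use the formula of [1], which holds for every compound FSC:
$$C=\lim_{N\to\infty}\max_{Q_{X^N}}\inf_{s_0,\theta}\frac1N I(X^N;Y^N|s_0,\theta).\tag{1}$$

The family has *no ISI* if $\sum_yP(y,s'|x,s,\theta)$ does not depend on $x$. A special case is a *Markovian* family, for which
$$P(y,s'|x,s,\theta)=P(s'|s,\theta)P(y|x,s,\theta).$$
A Markovian channel is *ergodic* if its state chain is irreducible and aperiodic.

Let $G_a(\sigma,\delta)$ be the supremum of $C_{FB}$ over all families without ISI that have $a$ inputs, any finite output alphabet, at most $\sigma$ states, and $C\le\delta$.

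**Theorem 1.** *Fix $a\ge2$ and let $\sigma\to\infty$.*

*(a) Uniformly in $0<\delta\le1$,*
$$G_a(\sigma,\delta)\le(1+o(1))\,\frac{\log a\,\log\sigma}{\log(\sigma/\delta)}.$$

*(b) For each fixed $\beta\in(0,1)$, uniformly in $\exp(-\sigma^\beta)\le\delta\le1$,*
$$G_a(\sigma,\delta)\ge(1-\beta-o(1))\,\frac{\log a\,\log\sigma}{\log(\sigma/\delta)}.$$
*This lower bound is attained by single ergodic Markovian channels with $\sigma^{o(1)}$ outputs.*

The two bounds agree asymptotically whenever $\log(1/\delta)\le\sigma^{o(1)}$. In particular, for every $\kappa\ge0$,
$$\lim_{\sigma\to\infty}G_a(\sigma,\sigma^{-\kappa})=\frac{\log a}{1+\kappa}.$$
Part (a) is proved in Section III and part (b) in Section IV.

## III. Reduction to one channel and the converse

We first replace the family by one channel with a random initial state. The following lemma, proved in Appendix A, allows ISI.

**Lemma 2.** *For every compound FSC there are a kernel $P^*$ in the closure of $\Theta$ and a law $\pi$ on $\mathcal S$ that is invariant for $P^*$ under i.i.d. uniform inputs, with the following properties. When $P^*$ is started from a hidden state $S_0\sim\pi$:*

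1. *the mutual information $I_n=I(X^n;Y^n)$ under i.i.d. uniform inputs satisfies $I_n\le nC$ for every $n$;*
2. *for each $R<C_{FB}$, there are feedback codes of arbitrarily large length $N$ with $I(W;Y^N)\ge NR$.*

For this channel, define
$$p_{s_0}(y^n|x^n)=\sum_{s^n}\prod_{i=1}^nP^*(y_i,s_i|x_i,s_{i-1}),\qquad p=\sum_s\pi(s)p_s,$$
$$q(y^n)=a^{-n}\sum_{x^n}p(y^n|x^n),\qquad \Lambda(x^n,y^n)=\frac{p(y^n|x^n)}{q(y^n)}\le a^n.$$
Outputs with $q(y^n)=0$ are omitted from all sums. We write $\Lambda_B=\Lambda(X_B,Y_B)$. With $\varphi(t)=t\log t-t+1\ge0$, property 1 reads
$$a^{-n}\sum_{x^n,y^n}q(y^n)\,\varphi\big(\Lambda(x^n,y^n)\big)=I_n\le nC.\tag{2}$$

For the rest of this section, assume that the family has no ISI and that $C_{FB}>0$. Then $P^*$ has no ISI, so $S_t\sim\pi$ for every $t$ under every feedback code.

Fix $0<R<C_{FB}$ and a code from property 2. The probability of $y^N$ given a message is $p(y^N|x^N)$, where $x^N$ is read from that message's code-tree. Hence every nonnegative $\tilde q$ on $\mathcal Y^N$ of total mass at most one satisfies
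$$NR\le I(W;Y^N)\le\mathbb E\log\frac{p(Y^N|X^N)}{\tilde q(Y^N)}.\tag{3}$$

Let
$$\alpha_t(s)=\Pr(S_t=s|X^t,Y^t),\qquad \rho_t=\max_{s:\pi(s)>0}\frac{\alpha_t(s)}{\pi(s)}.$$
Since $\mathbb E\alpha_t=\pi$, bounding the maximum by a sum gives
$$\mathbb E\rho_t\le\sigma.\tag{4}$$
The encoder's factors cancel in Bayes' rule, so $\alpha_t$ is the usual forward filter of the channel. Therefore, for any $0=t_0<\dots<t_J=N$ and $B_j=(t_{j-1},t_j]$,
$$p(Y^N|X^N)=\prod_{j=1}^J\sum_s\alpha_{t_{j-1}}(s)\,p_s(Y_{B_j}|X_{B_j})\le\prod_{j=1}^J\rho_{t_{j-1}}\Lambda_{B_j}\,q(Y_{B_j}).\tag{5}$$
This holds on each sample path, so the partition may depend on the entire transmission.

### A. Blocks of fixed length

Let $D_n$ be the supremum of $\mathbb E\log\Lambda_B$ over all feedback codes and all intervals $B$ of length $n$.

**Lemma 3.** *For every $n\ge1$,*
$$C_{FB}\le\frac{\log\sigma+D_n}{n}\le\frac{\log(e\sigma)}n+a^nC.\tag{6}$$

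*Proof.* Partition time into blocks of length $n$ and at most one shorter block. Let $\tilde q$ be the product of the laws $q$ on these blocks. By (3)–(5),
$$NR\le\lfloor N/n\rfloor(\log\sigma+D_n)+\log\sigma+n\log a.$$
Letting $N\to\infty$ and then $R\uparrow C_{FB}$ proves the first inequality.

Now let $B=(t,t+n]$. Given $(W,Y^t,S_t)$, the encoder follows a fixed code-tree on $B$. The law of $(X_B,Y_B)$ therefore has the form
$$\mu(x^n,y^n)=\sum_s\pi(s)\,Q_s(x^n,y^n)\,p_s(y^n|x^n),\tag{7}$$
where each $Q_s$ is an average, over code-trees $f$, of the indicators $\mathbf 1\{x_i=f_i(y^{i-1})\text{ for all }i\}$. In particular $\mu\le p$. Since $\log t\le1+\varphi(t)/t$,
$$\mathbb E\log\Lambda_B\le1+\sum_{p>0}p\,\frac{\varphi(\Lambda)}{\Lambda}\le1+\sum_{x^n,y^n}q\,\varphi(\Lambda)\le1+na^nC,$$
where the last step is (2). ∎

### B. Blocks of variable length

The factor $a^n$ in (6) is the price of guessing every input of the feedback encoder. An encoder of rate $R$ spreads its inputs over many sequences, so the price should be only $e^{n(\log a-R)}$. To obtain this saving, we end each block just before it would reveal a dependence on the input.

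**Lemma 4.** *For every $0<R<C_{FB}$ there is a real number $\ell\ge1$ such that*
$$\ell R\le\log(2a\sigma\ell^3)\qquad\text{and}\qquad C\ge\frac{e^{-\ell(\log a-R)}}{80\,a\,\ell^4}.\tag{8}$$

*Proof.* Call an interval $B$ *quiet* if $\Lambda_B\le a$, and *loud* otherwise. Every interval of length one is quiet. Set $t_0=0$, and let $t_j$ be the largest $t\le N$ for which $(t_{j-1},t]$ is quiet. This gives a random partition into $J$ quiet blocks $B_j$, of lengths $n_j$. For $j<J$, the extended block $B_j^+=(t_{j-1},t_j+1]$ is loud. Put $\ell_N=N/\mathbb EJ$.

*The blocks are short on average.* Define
$$\tilde q(y^N)=\sum_{\mathcal P}\prod_{B\in\mathcal P}\frac{q(y_B)}{2|B|^2},$$
where $\mathcal P$ runs over all partitions of $\{1,\dots,N\}$ into intervals. Since $\sum_n1/(2n^2)<1$, the total mass of $\tilde q$ is the probability that a defective renewal process visits $N$. It is therefore at most one. Keeping only the term of our random partition, (3) and (5) give
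$$NR\le\mathbb E\sum_{j=1}^J\log\big(2a\,\rho_{t_{j-1}}n_j^2\big).$$
The operation $\langle f\rangle=\mathbb E\sum_{j\le J}f_j/\mathbb EJ$ is expectation under a probability measure. We have $\langle n\rangle=\ell_N$, and (4) gives
$$\langle\rho\rangle\le\frac{\sum_{t<N}\mathbb E\rho_t}{\mathbb EJ}\le\sigma\ell_N.$$
By Jensen's inequality, $\ell_NR\le\log(2a\sigma\ell_N^3)$. Thus $\ell_N$ is bounded as $N\to\infty$. Pass to a subsequence along which $\ell_N\to\ell$. This proves the first inequality in (8).

*Uniform inputs also produce loud intervals.* Let $Q_i$ be the conditional probability, given $(X^{i-1},Y^{i-1})$, of the input $X_i$ that actually occurs. Since $I(W;Y_i|X^i,Y^{i-1})=0$ and the encoder is deterministic,
$$\mathbb E\sum_{i=1}^N\log\frac1{Q_i}=\sum_{i=1}^NH(X_i|X^{i-1},Y^{i-1})=I(W;X^N,Y^N)\ge NR.\tag{9}$$

Set $\Omega_B=\prod_{i\in B}(aQ_i)^{-1}$. For a fixed interval $B=(t,t+n]$, the conditional law of $(X_B,Y_B)$ given $(X^t,Y^t)$ is $\big(\prod_{i\in B}Q_i\big)\sum_s\alpha_t(s)p_s$. Because $\mathbb E\alpha_t=\pi$, every $f\ge0$ satisfies
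$$\mathbb E\big[\Omega_Bf(X_B,Y_B)\big]\le a^{-n}\sum_{x^n,y^n}p(y^n|x^n)f(x^n,y^n).$$
Taking $f=1$ gives $\mathbb E\Omega_B\le1$. Taking $f=\mathbf 1\{\Lambda>a\}$, and using (2) together with $t\le6\varphi(t)$ for $t\ge2$, gives
$$\mathbb E\big[\Omega_B\mathbf 1\{B\text{ loud}\}\big]\le6|B|\,C.$$
There are at most $N$ intervals of each length, and $\sum_n n^{-2}<5/3$. Hence
$$\mathbb E\sum_{B\text{ loud}}\frac{\Omega_B}{|B|^3}\le10NC.$$
The intervals $B_j^+$, $j<J$, are distinct and loud. They satisfy $|B_j^+|\le2n_j$ and $\Omega_{B_j^+}\ge\Omega_{B_j}/a$. It follows that
$$\mathbb E\sum_{j<J}\frac{\Omega_{B_j}}{n_j^3}\le80\,aNC.\tag{10}$$

The last block satisfies
$$\mathbb E\log\Omega_{B_J}\le\log\sum_{t<N}\mathbb E\Omega_{(t,N]}\le\log N.$$
Together with (9), this yields
$$\mathbb E\sum_{j<J}\log\Omega_{B_j}\ge-N(\log a-R)-\log N.\tag{11}$$
Let $\ell_N'=N/\mathbb E(J-1)$, which also tends to $\ell$. Divide (10) by $\mathbb E(J-1)$ and apply Jensen's inequality to the resulting average over $j<J$. The mean of $n_j$ under this average is at most $\ell'_N$, so (11) gives
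$$80\,a\,\ell_N'C\ge(\ell_N')^{-3}\exp\Big\{-\ell_N'\Big(\log a-R+\frac{\log N}N\Big)\Big\}.$$
Letting $N\to\infty$ proves the second inequality in (8). ∎

### C. Proof of Theorem 1(a)

Write $\delta=\sigma^{-\kappa}$. If the claim fails, there are $\epsilon>0$ and a sequence with $\sigma\to\infty$ of families and rates $R<C_{FB}$ such that
$$C\le\sigma^{-\kappa},\qquad R(1+\kappa)\ge(1+\epsilon)\log a.\tag{12}$$
Passing to a subsequence, we may assume that $\kappa$ is bounded or tends to infinity.

Suppose that $\kappa$ is bounded. Then $R$ is bounded away from zero, and $R\le\log a$. The first inequality in (8) gives $\ell=O(\log\sigma)$, and hence $\ell R\le(1+o(1))\log\sigma$. The second gives
$$\kappa\log\sigma\le\ell(\log a-R)+o(\log\sigma).$$
Multiplying by $R/\log\sigma$, we obtain $\kappa R\le\log a-R+o(1)$. This contradicts (12).

Suppose instead that $\kappa\to\infty$. Apply (6) with $n=\lfloor(1+\epsilon/2)^{-1}\log_a(1/\delta)\rfloor$. Then $a^nC\le\sigma^{-\kappa\epsilon/(2+\epsilon)}=o(1/\kappa)$, so
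$$C_{FB}\le\Big(1+\frac\epsilon2+o(1)\Big)\frac{\log a}{\kappa}.$$
This again contradicts (12). ∎

## IV. Achievability

Our channels hide the data under a random mask and release the mask in shares. A share is delivered only when the input repeats a random letter that the channel has just displayed. With feedback, this is easy to arrange. Without feedback, a very unlikely run of correct guesses is needed before the output depends on the input.

The following lemma bounds $C$ for this construction and for those in Sections V and VII.

**Lemma 5.** *Suppose that, from every initial state and after an initial stretch of finite mean length, an FSC divides time into frames. Assume that the frame lengths are i.i.d. copies of a variable $T$ of finite mean, and that no length depends on the input. Given the lengths, let the channel act independently on the initial stretch and on the different frames.*

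*Suppose also that for each $t$ there is a law on $\mathcal Y^t$ from which the output law of a frame of length $t$ has divergence at most $d(t)$, for every input word. If $d$ is bounded, then $C\le\mathbb Ed(T)/\mathbb ET$.*

*Proof.* Reveal the lengths to the receiver. Bound the resulting conditional mutual information by the divergence from the product of the given laws, using the uniform law on the initial stretch. That stretch and a truncated last frame contribute $O(1)$. By the renewal–reward theorem, the complete frames contribute at most $N\,\mathbb Ed(T)/\mathbb ET+o(N)$. Now apply (1). ∎

### A. The channel

Identify $\mathcal X$ with $\mathbb Z_a$. Fix positive integers $r,g,k,L$ with $k<L\le2^r$, and put $\mathcal G=\mathbb Z_a^r$.

We need a uniform *key* with $a^{kr}$ values and functions $Z_1,\dots,Z_L\in\mathcal G$ of the key, any $k$ of which determine it. To construct them, identify $\mathcal G$ as a set with a product of finite fields, one for each prime-power factor of $a^r$. Each field has at least $2^r$ elements. Let the key consist of a uniform polynomial of degree less than $k$ over each field. Choose $L$ distinct points in each field, and let $Z_l$ list the values at the $l$th points. Any $m$ of the $Z_l$ have joint entropy $\min(m,k)\,r\log a$.

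The output alphabet is $(\mathcal G\times\mathbb Z_a)\cup\{\#\}$. A frame has three parts:

- a geometric number of idle slots, at least one and with mean two, each with output $\#$;
- one start slot, in which a fresh key is drawn;
- $L$ segments, each consisting of $g$ probe slots followed by $r$ data slots.

In every non-idle slot, the second output component is a fresh uniform letter, called the *pointer*. The first component is determined as follows.

- In the start slot, it is uniform on $\mathcal G$.
- In a probe slot, the channel draws a fresh uniform *share* $V\in\mathcal G$. It outputs $V$ if the input equals the previous slot's pointer, and an independent uniform element otherwise.
- In data slot $t$ of segment $l$, its first coordinate is $X+(Z_l+U)_t$, where $U$ is the sum of the $g$ shares of that segment. Its other coordinates are independent and uniform.

The state records the position in the frame, the key, the running sum of shares, the current share, and the previous and current pointers. One state serves for all idle slots. The state evolves without reference to the input or to the output noise, so the channel is Markovian. We keep only the states reachable from the idle state. The chain is then irreducible, and the loop at the idle state makes it aperiodic. The number of states is at most
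$$\big(L(g+r)+2\big)\,a^{(k+2)r+2}.\tag{13}$$

### B. The two capacities

With feedback, both terminals wait for the first $\#$ and are synchronized from then on. The encoder repeats the pointer in every probe slot, so the receiver learns every $U$. It sends zeros in the data slots of the first $k$ segments, so the receiver learns the key. The remaining data slots are then noiseless. By the law of large numbers,
$$C_{FB}\ge\frac{(L-k)\,r\log a}{L(g+r)+3}.\tag{14}$$

Without feedback, fix the frame length and the input word. Call a segment *open* if all its probe inputs match their pointers. The number $m$ of open segments is binomial with parameters $L$ and $a^{-g}$.

Condition on the pointers. The first components of the probe outputs are independent, uniform, and independent of the key. In a segment that is not open, some share is never displayed, so the data outputs are uniform and independent of all other outputs. In an open segment, the first coordinates of the data outputs are a known shift of $Z_l$.

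The divergence of the non-idle outputs from the uniform law is therefore $\mathbb E(m-k)_+\,r\log a$. Lemma 5 and a union bound give
$$C\le\Pr(m>k)\log a\le(La^{-g})^{k+1}\log a.\tag{15}$$

### C. Proof of Theorem 1(b)

Fix $\beta<\beta'<1$, write $\delta=\sigma^{-\kappa}$, and let $u=\log_a\sigma$. Choose
$$r=\lfloor\sqrt u\rfloor,\qquad k=\Big\lfloor\frac{(1-\beta')u}r\Big\rfloor,\qquad L=k^2,\qquad g=\Big\lceil\log_aL+\frac{\kappa u+1}k\Big\rceil.$$
For large $\sigma$ we have $k<L\le2^r$. By (15), $C\le a^{-\kappa u-1}\log a\le\delta$.

Since $\kappa u\le\sigma^\beta/\log a$, the bound (13) is at most $\sigma^{\beta+1-\beta'+o(1)}\le\sigma$. There are $a^{r+1}+1=\sigma^{o(1)}$ outputs. Finally,
$$\frac gr\le(1+o(1))\frac{\kappa}{1-\beta'}+o(1),$$
so (14) gives
$$C_{FB}\ge(1-\beta'-o(1))\frac{\log a}{1+\kappa}.$$
All estimates are uniform in the stated range of $\delta$. Letting $\beta'\downarrow\beta$ completes the proof. ∎

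## V. Feedback adds at most half a bit on binary channels without ISI

When the output alphabet is small, there is a bound that does not involve the number of states. Say that a Markovian family with binary input and output has *asymmetry at most $\eta$* if
$$\big|P(1|0,s,\theta)-P(0|1,s,\theta)\big|\le\eta\qquad\text{for all }s,\theta.$$
Gilbert–Elliott families have asymmetry zero.

**Theorem 6.**

*(a) Every family without ISI satisfies*
$$C_{FB}\le C+\Big(1-\frac1a\Big)\log b.$$
*In particular, if $a=b=2$, then feedback adds at most half a bit.*

*(b) Let $0\le\eta\le1/2$ and $\gamma=h(\eta)/(2\log2)$. The supremum of $C_{FB}-C$ over binary Markovian families with asymmetry at most $\eta$, and with any finite number of states, lies between $\gamma/(1+\gamma)$ bits and $\gamma$ bits.*

Thus the largest gain in (b) is asymptotic to $h(\eta)/2$ as $\eta\to0$. The half bit in (a) cannot be replaced by less than a third of a bit.

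*Proof of the upper bounds.* Fix $(s_0,\theta)$ and a feedback code of length $N$. As there is no ISI, we may draw the state path in advance. Given that path, draw independent random maps $F_i:\mathcal X\to\mathcal Y$, where $F_i(x)$ has the conditional output law given $(x,S_{i-1},S_i)$. The channel is then $Y_i=F_i(X_i)$, with $F^N$ independent of $W$.

Let $X'^N$ be i.i.d. uniform and independent of $(W,F^N)$, and put $Y_i'=F_i(X_i')$. Identify the alphabets with $\mathbb Z_a$ and $\mathbb Z_b$, and set
$$Z_i=X_i'-X_i,\qquad \Delta_i=Y_i'-Y_i.$$
The sequence $Z^N$ is i.i.d. uniform and independent of $(W,F^N)$. Dropping the superscript $N$, we have
$$H(Y)-H(Y')=H(Y|Y')-H(Y'|Y)\le H(\Delta)-H(\Delta|W,Y).$$
Since $W$ is independent of $(X',Y')$, and $(W,Y)$ determines $X$, we also have
$$H(Y'|X')=H(Y'|X',W)\le H(Y|W)+H(\Delta|Z,W,Y).$$
Adding the two inequalities gives
$$
\begin{aligned}
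I(W;Y)-I(X';Y')&\le H(\Delta)-I(Z;\Delta|W,Y)\\
&\overset{(a)}\le H(\Delta)-I(Z;\Delta)\\
&\le\sum_{i=1}^NH(\Delta_i|Z_i)\\
&\overset{(b)}\le N\Big(1-\frac1a\Big)\log b.
\end{aligned}
$$
Here $(a)$ holds because $Z$ is independent of $(W,Y)$, and $(b)$ holds because $Z_i=0$ forces $\Delta_i=0$.

The law of $X'$ is the same for all $(s_0,\theta)$. Fano's inequality and (1) therefore prove part (a).

In the binary Markovian case, take $U_i$ uniform on $[0,1]$ and choose
$$F_i(0)=\mathbf 1\{U_i<P(1|0,S_{i-1},\theta)\},\qquad F_i(1)=\mathbf 1\{U_i\ge P(0|1,S_{i-1},\theta)\}.$$
Then $\Pr(F_i(0)=F_i(1))\le\eta$. When $Z_i=1$, we have $\Delta_i=F_i(0)\oplus F_i(1)$. Hence $H(\Delta_i|Z_i)\le h(\eta)/2$, which proves the upper bound in part (b).

*Proof of the lower bound.* Assume $\eta>0$. Let $Z$ be uniform on $\{0,1\}^g$, let $\xi_1,\dots,\xi_g$ be i.i.d. Bernoulli$(\eta)$ and independent of $Z$, and put $E_j=Z_j\xi_j$. Then $H(E|Z)=\gamma g\log2$.

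Linear maps achieve the conditional entropy in source coding with decoder side information [16]. Thus there are binary $r\times g$ matrices $\mathsf H$, with $r=(\gamma+o(1))g$, such that $(\mathsf HE,Z)$ determines $E$ with probability tending to one. We may replace any zero row by a nonzero one. By Fano's inequality,
$$r\log2-H(\mathsf HE|Z)=o(g).\tag{16}$$

Use frames of fixed length, each with a fresh uniform vector $A\in\{0,1\}^g$. A frame starts with one noiseless slot, followed by $g$ slots with outputs $X\oplus A_j$. Then come $L$ segments. Each segment has a fresh uniform vector $V\in\{0,1\}^g$ and consists of:

- $g$ probe slots with outputs $V_j\oplus(X\oplus A_j)(1\oplus\xi_j)$, where $\xi_j$ is fresh Bernoulli$(\eta)$ output noise;
- $r$ data slots with outputs $X\oplus(\mathsf HV)_t$.

With the position, $A$ and $V$ as its state, this is a Markovian channel. Its probe slots have asymmetry $\eta$, and all other slots have asymmetry zero.

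With feedback, the encoder first sends $\lfloor\sqrt N\rfloor$ zeros. The noiseless slot returns zero in every frame, while every other position returns fair bits, independently across complete frames. Both terminals therefore identify the frame boundaries with probability tending to one.

In each later frame, the encoder learns $A$ from the feedback and sends $A_j$ in probe slot $j$. The receiver reads $V$ and recovers the data. Hence
$$C_{FB}\ge\frac{Lr\log2}{1+g+L(g+r)}.$$

Without feedback, fix a frame's input word. The $g$ outputs after the noiseless slot are uniform and determine $A$. Given $A$, the segments are independent. In each segment, the difference $Z$ between the probe inputs and $A$ is uniform. Given $A$, the probe output vector $Y_{\rm p}=V\oplus Z\oplus E$ is uniform and independent of $E$. The mask on the data is
$$\mathsf HV=\mathsf H(Y_{\rm p}\oplus Z)\oplus\mathsf HE.$$
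The frame's divergence from the uniform law is therefore $\log2+L\,[r\log2-H(\mathsf HE|Z)]$.

Let $g,L\to\infty$. Lemma 5 and (16) give $C\to0$, while the lower bound on $C_{FB}$ tends to $\gamma/(1+\gamma)$ bits. ∎

## VI. The two capacities vanish together for every family

The next theorem removes the Markovian, stationarity and uniform ergodicity assumptions from the zero-capacity theorem of [2].

**Theorem 7.** *For every compound FSC, with or without ISI, $C=0$ if and only if $C_{FB}=0$.*

*Proof.* Clearly $C\le C_{FB}$. Suppose that $C=0$, and take the channel of Lemma 2. Then $I_N=0$ for every $N$, so $p(y^N|x^N)=q(y^N)$ for all $x^N,y^N$. Every code-tree therefore produces the output law $q$. Every feedback code has $I(W;Y^N)=0$, and property 2 of Lemma 2 gives $C_{FB}=0$. ∎

With ISI, a small $C$ need not force a small $C_{FB}$, even when all three alphabets are fixed.

**Example 1.** Let the input be binary, let the output alphabet be $\{0,1,\#\}$, and let $0<\tau\le1/10$. There are six states.

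- The *idle* state outputs $\#$. With probability $\tau$ it moves to an announcing state, and otherwise it stays.
- An *announcing* state holds a fresh uniform bit $A$, outputs it, and moves to the checking state for $A$.
- A *checking* state outputs $0$. It moves to the data state if $X=A$, and to the idle state otherwise.
- The *data* state outputs $X$ and moves to an announcing state.

With feedback, the encoder sends zeros until it sees $\#$, and thereafter repeats every announced bit. Once the channel leaves the idle state, it never returns. Hence $C_{FB}\ge\frac13\log2$ for every $\tau$.

Without feedback, each check of a fresh bit succeeds with probability $1/2$, so an excursion from the idle state has mean length five. The expected fraction of outputs other than $\#$ is at most $5\tau+o(1)$. Bounding the output entropy gives
$$C\le h(5\tau)+5\tau\log2,$$
which tends to zero with $\tau$.

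## VII. Feedback gain for a fixed number of states

In the range of Theorem 1(b), $C$ can be exponentially small in $1/C_{FB}$. When $\sigma$ is fixed and $C\to0$, this behavior gives way to a power law.

**Theorem 8.**

*(a) Every family without ISI satisfies*
$$C\ge\left(\frac{C_{FB}}{96\,a\,\sigma^3\log a}\right)^{4\sigma}.$$

*(b) For every $L\ge1$ and $0<\tau<1$, there is an ergodic Markovian channel with two inputs, three outputs and $12L+5$ states such that*
$$C_{FB}\ge R_\tau:=\frac{\tau\log2}{2L+3\tau},\qquad C\le\tau^LR_\tau.$$

Let $\tau\to0$ in (b), duplicating input letters if $a>2$. For $\sigma\ge17$, any inequality $C\ge c(a,\sigma)\,C_{FB}^{\,\nu}$ with $c(a,\sigma)>0$ must then have $\nu\ge(\sigma-5)/12$. The exponent in (a) is therefore optimal up to an absolute factor. The case $L=1$ shows that $C_{FB}/C$ is already unbounded with 17 states.

The proof of (a) uses a lemma on matrix products. Let $(M_{xy})$ be real $d\times d$ matrices acting on row vectors. Say that this system has *gain at most $K$ at depth $n$* in a seminorm $|\cdot|$ if
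$$\sum_{y^n}\big|vM_{x_1y_1}\cdots M_{x_ny_n}\big|\le K|v|$$
for every $v$ and every code-tree $x_i=f_i(y^{i-1})$. The lemma is proved in Appendix B.

**Lemma 9.** *Suppose that the gain at depth one is at most $1$ in a norm $\|\cdot\|$, and at most $\lambda\ge1$ in a seminorm $\mathcal N$. Then, for every $n\ge1$, the gain at depth $n$ in $\mathcal N$ is at most $4d^2(4d^2\lambda n)^{d-1}$.*

*Proof of Theorem 8(a).* Assume $C_{FB}>0$ and use the notation of Section III. Let $P_{xy}$ be the matrix with entries $P^*(y,s'|x,s)$, and put
$$M_{xy}=\operatorname{diag}\Big(P_{xy},\ \frac1a\sum_{x'}P_{x'y}\Big),\qquad u=(\pi,-\pi).$$
This system has dimension $d=2\sigma$ and gain at most one in the $\ell_1$ norm. If $\mathbf 1$ is the all-ones column, then
$$uM_{x_1y_1}\cdots M_{x_ky_k}\mathbf 1=p(y^k|x^k)-q(y^k).$$

Define the seminorm
$$\mathcal N(v)=\sum_{k\ge0}(2a)^{-k}\sum_{x^k,y^k}\big|vM_{x_1y_1}\cdots M_{x_ky_k}\mathbf 1\big|.$$
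Its $k$th term is at most $2^{-k}\|v\|_1$, so the series converges. It satisfies $\mathcal N(v)\ge|v\mathbf 1|$ and $\sum_{x,y}\mathcal N(vM_{xy})\le2a\,\mathcal N(v)$. By Pinsker's inequality and Lemma 2,
$$\mathcal N(u)\le\sum_{k\ge1}2^{-k}\sqrt{2kC}\le2\sqrt C.$$
Lemma 9, with $\lambda=2a$, shows that along every code-tree of depth $n$,
$$\sum_{y^n}\big|p(y^n|x^n)-q(y^n)\big|\le\varepsilon_n:=32\sigma^2(32a\sigma^2n)^{2\sigma-1}\sqrt C.$$

The block law (7) satisfies $\mu\le\sum_sQ_s\,p$. On the set $\{\Lambda>2\}$ we have $p\le2(p-q)$. Hence $\mu(\Lambda>2)\le2\sigma\varepsilon_n$. Since $\Lambda\le a^n$,
$$D_n\le\log2+2\sigma\varepsilon_n\,n\log a.$$
The first inequality of (6) now gives
$$C_{FB}\le\frac{\log(2\sigma)}n+2\sigma\varepsilon_n\log a.$$

Put $\bar R=C_{FB}/\log a\le1$ and choose $n=\lceil2\log(2\sigma)/C_{FB}\rceil\le3\sigma/\bar R$. Then
$$\bar R\le4\sigma\varepsilon_n\le128\sigma^3\Big(\frac{96a\sigma^3}{\bar R}\Big)^{2\sigma-1}\sqrt C.$$
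As $128\le96a$, the claim follows. ∎

*Proof of Theorem 8(b).* A frame begins with a slot that outputs a fair bit and sets a register $K$ to zero. It then passes through $L$ stages. Each stage repeats the following two-slot round, and ends after each round with probability $\tau$.

1. The channel outputs a fresh uniform bit $A$.
2. It draws a fresh uniform bit $V$ and adds it to $K$ modulo two. It outputs $V$ if the input equals $A$, and an independent fair bit otherwise.

After the last stage, one slot outputs $\#$ and one final slot outputs $X\oplus K$.

Each stage needs four states $(K,A)$ and eight states $(K,A,V)$. The first slot needs one state, and the last two slots need two each, for a total of $12L+5$. A frame with $m$ rounds has length $2m+3$. Every $m\ge L$ is possible, so the irreducible state chain is aperiodic. Also,
$$\mathbb Em=\frac L\tau,\qquad \mathbb E2^{-m}=\Big(\frac\tau{1+\tau}\Big)^L\le\tau^L.$$

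With feedback, the terminals synchronize at the first $\#$, and the encoder repeats each $A$. The receiver then knows $K$ and obtains one bit per frame. This gives $C_{FB}\ge R_\tau$.

Without feedback, fix $m$ and the input word. All binary outputs before the last are independent and fair. The last is determined by them if all $m$ guesses are correct, which has probability $2^{-m}$. Otherwise it is a fair bit independent of them. The divergence of the binary outputs from the uniform law is thus $2^{-m}\log2$. Lemma 5 gives $C\le\tau^LR_\tau$. ∎

## VIII. Conclusion

For compound FSCs without ISI, we have determined asymptotically how large the feedback capacity can be, given the capacity without feedback and the number of states. The answer is sharp when the output alphabet may grow and the bound on $C$ is at least $\exp(-\sigma^{o(1)})$. It is attained by a single ergodic channel, so uncertainty about the channel does not enlarge the extreme gain in this range. The gain arises because feedback lets the encoder choose which part of the hidden state the receiver observes.

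Three sharper questions remain open. The largest additive gain on binary channels without ISI lies between one third and one half of a bit. The best exponent for $\sigma\ge17$ states lies between $(\sigma-5)/12$ and $4\sigma$. Finally, Theorem 6 shows that the law of Theorem 1 changes for binary input and output when $0<\kappa<1$, and we do not know its exact form for a fixed output alphabet.

## Appendix A: Proof of Lemma 2

Let $I_n(\theta,\nu)$ be the mutual information between $X^n$ and $Y^n$ for channel $\theta$, i.i.d. uniform inputs, and a hidden initial state with law $\nu$. It is continuous in $(\theta,\nu)$. It is also convex in $\nu$, because mutual information is convex in the channel.

By (1), we can choose $\theta_N\in\Theta$ and point masses $\nu_{N,0}$ such that
$$\limsup_{N\to\infty}\frac1NI_N(\theta_N,\nu_{N,0})\le C.$$
Let $\nu_{N,t}$ be the law of $S_t$ for this channel and initial state under uniform inputs. Put $\pi_N=\frac1N\sum_{t<N}\nu_{N,t}$. Along a subsequence, $(\theta_N,\pi_N)$ converges to some $(P^*,\pi)$. One step under a uniform input changes $\pi_N$ by at most $2/N$ in $\ell_1$, so $\pi$ is invariant for $P^*$.

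Fix $n$. For independent inputs and disjoint intervals $B$,
$$I(X^N;Y^N)\ge\sum_BI(X_B;Y_B).$$
The inputs on $B=(t,t+n]$ are independent of $S_t$, so $I(X_B;Y_B)=I_n(\theta_N,\nu_{N,t})$. Summing over the $n$ residue classes of $t$ gives
$$nI_N(\theta_N,\nu_{N,0})\ge\sum_{t=0}^{N-n}I_n(\theta_N,\nu_{N,t})\ge NI_n(\theta_N,\pi_N)-n^2\log a.$$
The last step uses convexity and $I_n\le n\log a$. Dividing by $N$ and passing to the limit proves property 1.

The error probability of a fixed feedback code is continuous in the kernel and linear in the initial law. Its value at $(P^*,\pi)$ is therefore at most its supremum over $(s_0,\theta)$. Apply Fano's inequality to reliable codes whose rate lies strictly between $R$ and $C_{FB}$. This proves property 2, which is trivial when $R\le 0$. ∎

## Appendix B: Proof of Lemma 9

We begin with a perturbation bound. Suppose that, in some norm, a system $A$ has gain at most $K\ge1$ at every depth up to $n$, and a system $E$ has gain at most $\zeta$ at depth one. Then, at every depth up to $n$,
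$$A\pm E\ \text{ has gain at most }\ K(1+K\zeta)^n.\tag{17}$$
To see this, expand the product. A term with $j$ factors from $E$ has $j+1$ runs of factors from $A$, some possibly empty. Sum over the outputs from the last run to the first, noting that each subtree of a code-tree is a code-tree. The term contributes at most $K^{j+1}\zeta^j$, and the binomial theorem gives (17).

We may assume that $\mathcal N$ is a norm: replace it by $\mathcal N+\epsilon\|\cdot\|$, which satisfies the same hypothesis, and let $\epsilon\to0$ at the end.

By John's theorem [17], every norm on $\mathbb R^d$ lies between a Euclidean norm and $\sqrt d$ times that norm. Two Euclidean norms can be diagonalized simultaneously. There are therefore a basis and weights $0<w_1\le\dots\le w_d$ such that, with $|v|_1=\sum_i|v_i|$ and $|v|_w=\sum_iw_i|v_i|$,
$$d^{-1/2}|v|_1\le\|v\|\le d^{1/2}|v|_1,\qquad d^{-1/2}|v|_w\le\mathcal N(v)\le d^{1/2}|v|_w.$$
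Hence $M$ has gain at most $d$ at every depth in $|\cdot|_1$. The hypothesis on $\mathcal N$ gives
$$\sum_y\sum_j|M_{xy}(i,j)|\,\frac{w_j}{w_i}\le d\lambda\qquad\text{for all }x,i.\tag{18}$$

Let $\Gamma=4d^2\lambda n$. Split the indices into consecutive groups, cutting after $l$ whenever $w_{l+1}>\Gamma w_l$. Define new weights by
$$c_1=w_1,\qquad \frac{c_{l+1}}{c_l}=\max\Big\{1,\frac{w_{l+1}}{\Gamma w_l}\Big\}.$$
They are nondecreasing, are constant on each group, and satisfy $c_i\le w_i\le\Gamma^{d-1}c_i$. If $j$ lies in a later group than $i$, then
$$1\le\frac{c_j}{c_i}\le\frac{w_j}{\Gamma w_i}.\tag{19}$$

Write $M=F+E$, where $E$ consists of the entries $(i,j)$ with $j$ in a later group than $i$. Gains in weighted $\ell_1$ norms need only be checked on basis vectors. By (18) and (19), the gain of $E$ at depth one is at most $d\lambda/\Gamma=1/(4dn)$ in both $|\cdot|_1$ and $|\cdot|_c$.

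By (17), the system $F=M-E$ has gain at most $de^{1/4}\le2d$ in $|\cdot|_1$ at every depth up to $n$. A product of matrices from $F$ can have a nonzero $(i,j)$ entry only if $c_j\le c_i$. The same bound $2d$ therefore holds in $|\cdot|_c$.

Apply (17) again, now in $|\cdot|_c$. The system $M=F+E$ has gain at most $2de^{1/2}\le4d$ at depth $n$. Passing from $|\cdot|_c$ to $|\cdot|_w$ costs a factor $\Gamma^{d-1}$, and passing to $\mathcal N$ costs a factor $d$. The gain in $\mathcal N$ is thus at most $4d^2\Gamma^{d-1}$. ∎

## References

[1] A. Lapidoth and İ. E. Telatar, "The compound channel capacity of a class of finite-state channels," *IEEE Trans. Inform. Theory*, vol. 44, pp. 973–983, 1998.

[2] B. Shrader and H. Permuter, "Feedback capacity of the compound channel," arXiv:0711.0705, 2007.

[3] M. Pinsker, talk at the Soviet Information Theory Meeting, 1969.

[4] P. Ebert, "The capacity of the Gaussian channel with feedback," *Bell Syst. Tech. J.*, pp. 1705–1712, 1970.

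[5] T. M. Cover and S. Pombra, "Gaussian feedback capacity," *IEEE Trans. Inform. Theory*, vol. 35, pp. 37–43, 1989.

[6] F. Alajaji, "Feedback does not increase the capacity of discrete channels with additive noise," *IEEE Trans. Inform. Theory*, vol. 41, pp. 546–549, 1995.

[7] S. Loyka and C. D. Charalambous, "Feedback does not increase the capacity of compound channels with additive noise," arXiv:1612.06900, 2016.

[8] H. Viswanathan, "Capacity of Markov channels with receiver CSI and delayed feedback," *IEEE Trans. Inform. Theory*, vol. 45, 1999.

[9] H. Permuter and T. Weissman, "Capacity region of the finite-state multiple access channel with and without feedback," arXiv:0708.0271, 2007.

[10] N. Shulman and M. Feder, "The uniform distribution as a universal prior," *IEEE Trans. Inform. Theory*, vol. 50, 2004.

[11] B. Huleihel, O. Sabag, Z. Aharoni, and H. H. Permuter, "The duality upper bound for finite-state channels with feedback," *IEEE Trans. Inform. Theory*, vol. 71, no. 5, 2025.

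[12] R. Zamir and U. Erez, "A Gaussian input is not too bad," *IEEE Trans. Inform. Theory*, vol. 50, 2004.

[13] A. Shamir, "How to share a secret," *Commun. ACM*, vol. 22, pp. 612–613, 1979.

[14] J. Epperlein and F. Wirth, "The joint spectral radius is pointwise Hölder continuous," arXiv:2311.18633, Conjecture 3 (L3).

[15] M. J. Colbrook and G. Stepaniants, "Numerical linear algebra, explained: Twenty problem resolutions," arXiv:2611.40370, 2026, Theorem 2.1.

[16] I. Csiszár, "Linear codes for sources and source networks: Error exponents, universal coding," *IEEE Trans. Inform. Theory*, vol. 28, pp. 585–592, 1982.

[17] F. John, "Extremum problems with inequalities as subsidiary conditions," in *Studies and Essays Presented to R. Courant on his 60th Birthday*, Interscience, 1948, pp. 187–204.
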